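# Global Convergence of Baum–Welch for Over-Parameterized Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Baum–Welch algorithm has been the standard method for fitting hidden Markov models (HMMs) since 1970. It is known to recover the true model when started close to it, but no recovery guarantee from a random start has been available for HMMs with a general number $m$ of states.

We prove such a guarantee in the *over-parameterized* setting, where the fitted model has $n>m$ states. Consider any HMM with positive transition probabilities and unit-covariance Gaussian emissions in $\mathbb R^d$ whose means are $\widetilde\Omega(d^{1/4})$ apart. We show that unmodified Baum–Welch, started from uniform transitions and randomly drawn observations, converges to the true law at a polynomial rate on sequences of length at least $2n^2$. On shorter sequences the same holds up to an exponentially small error. When the initial distribution is balanced, $n=O(m\log m)$ states and polynomially many sequences suffice. The proof builds on the analysis of over-parameterized Gaussian mixtures by Zhou, Xu, Fazel and Du (2025). Its main new part controls the spurious memory that duplicated states can carry.

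## 1 Introduction

Hidden Markov models are a basic tool for sequential data in speech, genomics and econometrics. We study HMMs with isotropic Gaussian emissions. The ground truth has states $Y_1,\dots,Y_T\in[m]$, a start symbol $Y_0=0$, and observations $X_1,\dots,X_T\in\mathbb R^d$:
$$
\Pr(Y_t=b\mid Y_{t-1}=a)=A^*_{ab},\qquad X_t=\mu^*_{Y_t}+U_t,\qquad U_t\overset{\text{i.i.d.}}{\sim}N(0,I_d).
$$
Row $0$ of $A^*$ is the initial distribution. We write $p_*$ for the density of $X=(X_1,\dots,X_T)$. The task is to learn $p_*$ from independent sequences.

**The Baum–Welch algorithm.** The fitted model has the same form, with states $Z_t\in[n]$, parameter $\theta=(A,\mu)$ and density $p_\theta$. One population iteration $\theta'=\mathsf{BW}(\theta)$ of Baum et al. (1970) has two steps.

- *E step.* With $X\sim p_*$ and $Z\sim p_\theta(\cdot\mid X)$, compute the counts
$$W_{ij}=\mathbb E\sum_{t=1}^T\mathbb 1\{Z_{t-1}=i,Z_t=j\},\qquad W_i=\sum_jW_{ij},\qquad \overline W_j=\sum_iW_{ij}.$$
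- *M step.* Set
$$A'_{ij}=\frac{W_{ij}}{W_i},\qquad \mu'_j=\frac1{\overline W_j}\,\mathbb E\sum_{t=1}^T\mathbb 1\{Z_t=j\}X_t .$$

The sample version replaces $p_*$ by the empirical distribution of the data.

**Exact-parameterized HMMs.** Yang, Balakrishnan and Wainwright (2017) describe the question of when Baum–Welch avoids bad local optima as open for decades. They answer its local version by quantifying a basin of attraction around the truth. With $n=m$ there is little reason to expect a global version. Already for well-separated mixtures with fixed equal weights, randomly initialized EM can fail with probability $1-e^{-\Omega(m)}$ (Jin et al., 2016).

**Over-parameterized HMMs.** For mixtures, Zhou, Xu, Fazel and Du (2025) showed that a logarithmic surplus of components removes this obstacle. Random initialization assigns a nonempty *group* of components to each true Gaussian, and each group as a whole is driven to its target. For HMMs, duplicating states has been observed to help (Dedieu et al., 2019). This suggests the following question.

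> *Does Baum–Welch with a few extra states recover an HMM from a random start?*

We answer yes for well-separated Gaussian emissions.

**Theorem 1** (Main result, informal version of Theorem 2). *Suppose that the true transitions are positive, the initial distribution is balanced, and the true means are $\widetilde\Omega(d^{1/4})$ apart. Let $n=\Omega(m\log m)$ and $T\ge2n^2$. With high probability, $k$ iterations of randomly initialized Baum–Welch bring the KL divergence from the truth down to $\mathrm{poly}/k$, and every fitted mean converges to a true mean.*

**Main contributions.**

- To our knowledge, this is the first recovery guarantee for randomly initialized Baum–Welch with an arbitrary number of states (Table 1). The algorithm uses no step size, projection, pruning or restart.
- We add two tools to the group-level approach of Zhou et al.
  - Log-concavity shows that no state loses its weight, and that the spurious memory in the transition matrix stays small.
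  - A change of basis in the state space gives an explicit Łojasiewicz inequality near the singular set of optimal HMMs.

| Paper | Setting | Algorithm | Convergence |
|---|---|---|---|
| Baum et al. (1970); Wu (1983) | general | Baum–Welch / EM | stationary points |
| Yang et al. (2017) | $n=m$; conditions verified for symmetric $m=2$ | Baum–Welch | local |
| Aiylam (2018) | symmetric, $n=m=2$ | modified EM | global |
| Zhou et al. (2025) | i.i.d. mixture, $n=\Omega(m\log m)$ | gradient EM, optimized weights | global |
| **This work** | **HMM, any $m$, $n=\Omega(m\log m)$** | **Baum–Welch** | **global** |

*Table 1. "Global" means convergence to the truth without a warm start.*

### 1.1 Related works

**Baum–Welch and likelihood methods.** Yang et al. (2017) need a warm start. In other respects their two-state theorem is stronger than ours: it allows constant separation, uses a single trajectory and gives a linear rate. Tadić (2010) uses the Łojasiewicz inequality to prove that recursive likelihood maximization converges to a stationary point. Pham et al. (2026) study the statistical recovery of Gaussian HMMs with extra states, under the sampling model used here.

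**Over-parameterized EM for mixtures.** Seeding EM with $m\log m$ data points goes back to Dasgupta and Schulman (2000), who analyze two rounds with pruning at separation of order $d^{1/4}$. Xu, Fazel and Du (2024) treat gradient EM for a single true Gaussian using Stein's identity. From Zhou et al. (2025) we take the two-stage plan, the entropy-production inequality within a group, the direction that shrinks each group, and identifiability through test functions. Wang et al. (2026) accelerate the local phase of gradient EM. Zhang et al. (2026) show that gradient EM needs separation of nearly $\sqrt d$, a result about a different update from ours. These works all concern independent observations.

**Other methods for learning HMMs.** Spectral and moment methods learn nondegenerate HMMs in polynomial time (Mossel and Roch, 2006; Hsu et al., 2012). One can also fit the emissions first and the transitions afterwards (Kontorovich et al., 2013). The models we consider are therefore known to be learnable, and our subject is the behavior of Baum–Welch itself.

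## 2 Preliminaries

**Notation.** Let $m,T\ge2$, and fix a failure probability $\delta\le1/2$. Let $\kappa$ be the smallest entry of $A^*$. Let $\pi_{\min}$ and $\pi_{\max}$ be the extreme entries of its row $0$. Put
$$
\mathsf P=\frac{dnT}{\kappa\delta},\qquad \lambda=\log\mathsf P,\qquad s=n\pi_{\max}+\lambda,\qquad \Lambda=\lambda+\sqrt\lambda\,\log^{3/2}s .
$$
We always have $\Lambda\lesssim\lambda^2$. In the *balanced case*, where $\pi_{\max}\lesssim\pi_{\min}$ and $n\asymp m\log(m/\delta)$, we have $\Lambda\asymp\lambda$.

Here $x\lesssim y$ means $x\le Cy$ for a universal $C$. We write $x\lesssim_*y$ for $x\le\mathsf P^Cy$, and use $O_*$ likewise. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $\phi$ is the standard Gaussian density.

**KL divergence loss.** Let $L(\theta)=\mathrm{KL}(p_*\|p_\theta)$. A *direction* is a pair $v=(\dot A,\dot\mu)$ in which every row of $\dot A$ sums to zero. Define
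$$
\langle v,\tilde v\rangle_\theta=\sum_{i,j}\frac{W_i}{A_{ij}}\dot A_{ij}\dot{\tilde A}_{ij}+\sum_j\overline W_j\langle\dot\mu_j,\dot{\tilde\mu}_j\rangle .
$$
The next claim is the EM ascent inequality together with Fisher's identity (Dempster et al., 1977), written out for our model.

**Claim 1.** *Let $A$ be positive and $\theta'=\mathsf{BW}(\theta)$. For $\tilde\theta=(\tilde A,\tilde\mu)$, put*
$$\mathcal D(\tilde\theta)=\sum_iW_i\,\mathrm{KL}(A'_i\|\tilde A_i)+\frac12\sum_j\overline W_j\|\mu'_j-\tilde\mu_j\|^2 .$$
*Then $L(\theta)-L(\tilde\theta)\ge\mathcal D(\theta)-\mathcal D(\tilde\theta)$, and $\partial_vL(\theta)=-\langle\theta'-\theta,v\rangle_\theta$ for every direction $v$.*

**Algorithmic setup.**

> **Algorithm 1.** Set $A^0_{ij}=1/n$. Let $\mu^0_1,\dots,\mu^0_n$ be independent copies of $X_1$. Iterate $\theta^{k+1}=\mathsf{BW}(\theta^k)$.

**Assumptions.** Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest distances between two true means.

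**Assumption 1.** *We have $\kappa>0$ and, for a large universal constant $C_{\rm sep}$,*
$$\Delta\ge C_{\rm sep}\big(\sqrt\Lambda+(d\Lambda)^{1/4}\big).$$

The chain need not be stationary or reversible, and $A^*$ may have any rank.

## 3 Main result

**Theorem 2** (Main result). *Suppose Assumption 1 holds, $n\ge\pi_{\min}^{-1}\log(2m/\delta)$ and $T\ge2n^2$. With probability at least $1-\delta$, the iterates of Algorithm 1 converge to a parameter $\theta^\infty$ with $p_{\theta^\infty}=p_*$. Moreover, there is a surjection $c:[n]\to[m]$ such that for every $k\ge1$,*
$$
L(\theta^k)\le\frac{\mathsf P^{C_4}}{k},\qquad
\max_j\|\mu_j^k-\mu^*_{c(j)}\|\le\frac{\mathsf P^{C_4}}{k^{1/4}},\qquad
\mathrm{TV}\big(\mathrm{Law}_{\theta^k}(c(Z)),\mathrm{Law}(Y)\big)\le\frac{\mathsf P^{C_4}}{k^{1/2}},
$$
*where $C_4$ is universal. If instead $2\le T<2n^2$, then with the same probability $L(\theta^k)\le\max\{\mathsf P^{C_4}/k,\ e^{-\mathsf P}\}$ for all $k\ge1$.*

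Thus merging the fitted states that share a limiting mean recovers the true chain.

**Sample complexity.** The guarantee persists when one fixed data set is used in all iterations.

**Theorem 3** (Sample complexity). *Under the same conditions, let $\varepsilon\le1/2$, with $\varepsilon\ge e^{-\mathsf P}$ if $T<2n^2$. Run Baum–Welch on*
$$N\ge e^{C_5\Lambda}\,\Delta_{\max}^2\,\varepsilon^{-2}\log(\Delta_{\max}/\varepsilon)$$
*sequences that are independent of the initialization, where $C_5$ is universal. With probability at least $1-2\delta$, some iterate $k\le\mathsf P^{C_4}/\varepsilon$ has $L(\theta^k)\le\varepsilon$.*

The factor $e^{C_5\Lambda}$ is polynomial in the balanced case and at most quasi-polynomial in general.

## 4 Proof sketch: two stages

Let $c(j)$ be the true state that emitted $\mu_j^0$, and set $c(0)=0$. Define the groups $S_a=c^{-1}(a)$ and the displacements $h_j=\mu_j-\mu^*_{c(j)}$. A *split* is a positive vector $\alpha$ that sums to one on each group. It defines the *memoryless* matrix
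$$A[\alpha]_{ij}=A^*_{c(i)c(j)}\alpha_j .$$
The model with $A=A[\alpha]$ and $h=0$ has zero loss.

### 4.1 Key challenges in analysis

**Challenge 1: No convex subproblem.** Zhou et al. optimize the mixture weights at every step, which is a convex problem. The HMM likelihood is not concave in $A$, and Baum–Welch takes only one step in $A$.

**Challenge 2: Spurious memory.** Which member of a group is occupied can record the past and influence the future. Memory that is recorded but never used costs nothing, and neither does the reverse. The optimal set is therefore singular, and $L$ does not control the distance to the memoryless matrices.

### 4.2 Global convergence analysis

If the groups did not overlap, one iteration would produce a memoryless matrix. Each group would then run ordinary mixture EM, $(\alpha,h)\mapsto(\alpha^+,h^+)$, against a single Gaussian. We show by log-concavity that this map satisfies
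$$
\|h_i^+-h_j^+\|\le\|h_i-h_j\|,\qquad \alpha_j^+e^{-\|h_j^+\|^2/2}\ge\alpha_je^{-\|h_j\|^2/2}.
$$
Hence no mean escapes and no weight vanishes. The entropy-production inequality then drives $h$ to zero.

Overlap creates a little memory at every step. We compute its linearized evolution and show that, up to a polynomial factor, it is amplified by at most $e^{O(\Lambda)}$. So after polynomially many steps the iterate is close to a memoryless optimum (Appendix D).

### 4.3 Local convergence analysis

Near that optimum, we compare the joint laws of the groups and the observations. A quadratic test function shows that overlap causes only errors proportional to the loss (Appendix B).

We then construct two descent directions (Appendix C). The first shrinks $h$ and corrects each state's prediction of the next group. It gives the rate $1/k$, but its length need not vanish with $L$, so it cannot rule out a slow drift along the optimal set. The second has the same first-order effect on the group sequence and has length $O_*(L^{1/(4n+4)})$. Together they make the trajectory short, which keeps it in the neighborhood forever.

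## 5 Conclusion

We have shown that a logarithmic surplus of states makes randomly initialized Baum–Welch converge to a well-separated Gaussian HMM. The proof needs known covariances, positive transitions and uniform initial transitions. The separation grows with $\log T$, so a single infinite trajectory is not covered. For $T<2n^2$ we obtain an exponentially small error and leave exact convergence open. We have not optimized the polynomial factors.

## A Conventions and a cross-group estimate

We use the three scales
$$\rho=\mathsf P^{-C_1},\qquad k_1=\lceil\mathsf P^{C_2}\rceil,\qquad \tau=e^{-C_3\Lambda}.$$
The universal constants $C_1,C_2,C_3,C_{\rm sep}$ are chosen in this order, each sufficiently large. The constants $C$ and $c_0$, and those hidden in $\lesssim$ and $\lesssim_*$, do not depend on them. Note that $m\le n$ and that $\Pr(Y_t=a)\ge\kappa$ for $t\ge1$ and $a\in[m]$.

**Lemma A.1.** *Suppose that $c$ is onto, $A_{ij}\gtrsim_*1$, and for all $i,j,a,b$,*
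$$
\|h_j\|^2\lesssim d+\lambda,\qquad \big|\|h_i\|^2-\|h_j\|^2\big|\lesssim\sqrt{d\lambda}+\lambda,\qquad |\langle h_j,\mu_a^*-\mu_b^*\rangle|\lesssim\sqrt\lambda\,\|\mu_a^*-\mu_b^*\|. \tag{A.1}
$$
*Given $(X,Y)$, draw $Z\sim p_\theta(\cdot\mid X)$. Then for all $t$ and $y$,*
$$\mathbb E\big[(1+\|\mu^*_{c(Z_t)}-\mu^*_{Y_t}\|)\,\mathbb 1\{c(Z_t)\ne Y_t\}\ \big|\ Y=y\big]\le\tau^4 .$$

Condition (A.1) holds whenever $\max_j\|h_j\|\lesssim\sqrt\lambda$. In particular, the lemma applies to the true $m$-state model.

*Proof.* Let $a=y_t$, $i\in S_a$ and $j\in S_b$ with $b\ne a$. Put $R=\|\mu_a^*-\mu_b^*\|$. Replacing $z_t=j$ by $i$ in a path changes at most two transition factors, so
$$p_\theta(Z_t=j\mid X)\le\min\{1,\mathsf P^Ce^{G}\},\qquad G=\langle U_t,\mu_j-\mu_i\rangle-\tfrac12\big(\|\mu_j-\mu_a^*\|^2-\|h_i\|^2\big).$$
By (A.1) and Assumption 1, the Gaussian variable $G$ has mean at most $-R^2/4$ and variance at most $C(R^2+d)$. Splitting at $G=-R^2/8$ bounds the expectation by $\mathsf P^Ce^{-c_0x}$, where $x=\min\{R^2,R^4/d\}\ge C_{\rm sep}^2\Lambda$. Since $R\le\sqrt x+(dx)^{1/4}$, the factor $1+R$ is absorbed. Sum over $j$. ∎

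## B Local identifiability

In Appendices B and C, fix a split $\bar\alpha$ with $\bar\alpha_j\gtrsim_*1$. Let $\theta^\circ$ be the model with $A=A[\bar\alpha]$ and $h=0$, and let $\mathcal N=\{\theta:\|\theta-\theta^\circ\|\le\rho\}$.

For a path $z$, put $h_z=(h_{z_t})_t\in\mathbb R^{dT}$ and $\omega(z)=\prod_tA_{z_{t-1}z_t}/A^*_{c(z_{t-1})c(z_t)}$. Define
$$
r(y,u)=\sum_{z:\,c(z)=y}\omega(z)\,e^{\langle h_z,u\rangle-\|h_z\|^2/2}-1=\Gamma_0(y)+\langle\Gamma_1(y),u\rangle+r_2(y,u).
$$
Here, with sums over $c(z)=y$,
$$\Gamma_0=\sum_z\omega(z)-1,\qquad \Gamma_1=\sum_z\omega(z)h_z,\qquad r_2=\sum_z\omega(z)\big(e^{\langle h_z,u\rangle-\|h_z\|^2/2}-1-\langle h_z,u\rangle\big).$$
We evaluate $r$ at the true $(Y,U)$, and set $\mathcal E=\|r\|_2$ and $\bar r=\mathbb E[r\mid X]$. Then $p_\theta(X)/p_*(X)=1+\bar r$ and $\mathbb Er=0$.

**Theorem B.1** (Identifiability). *For $\theta\in\mathcal N$:*

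1. *$\|\Gamma_0\|_2^2+\|\Gamma_1\|_2^2\le\mathcal E^2$ and $\max_j\|h_j\|^2\lesssim_*\mathcal E\lesssim_*\|\theta-\theta^\circ\|$.*
2. *$\mathcal E^2/4\le L\le2\mathcal E^2$.*
3. *$\big|\partial_vL-\mathbb E[r\,\partial_vr]\big|\lesssim_*\rho\,\mathcal E\,\|\partial_vr\|_2$ for every direction $v$.*

*Proof.* For every $y$ we have $|\Gamma_0(y)|+\max_z\|h_z\|\lesssim_*\|\theta-\theta^\circ\|$. Gaussian moment bounds, with Jensen's inequality for the last term, give
$$
\|r_2(y,\cdot)\|_8\lesssim T\max_j\|h_j\|^2,\qquad \|r(y,\cdot)\|_8\lesssim_*\|\theta-\theta^\circ\|,\qquad \|(1+r(y,\cdot))^{-1}\|_8\lesssim1. \tag{B.1}
$$
The three parts of $r$ are orthogonal. The test function $\|U_1\|^2-d$ gives
$$\sum_jA_{0j}\|h_j\|^2=\mathbb E\big[r\,(\|U_1\|^2-d)\big]\le\sqrt{2d}\,\mathcal E .$$
This proves item 1. Together with (B.1), it also yields
$$\mathbb E_Y\|r(Y,\cdot)\|_4^2\lesssim_*\mathcal E^2. \tag{B.2}$$

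Next let $(Y',U')$ be a conditionally independent copy of $(Y,U)$ given $X$. Apply Lemma A.1 to the true model, and use Cauchy–Schwarz given $Y$:
$$
\|r-\bar r\|_2^2=\tfrac12\mathbb E\big(r(Y,U)-r(Y',U')\big)^2\le2\,\mathbb E\big[r^2\,\mathbb 1\{Y'\ne Y\}\big]\lesssim_*\tau^2\mathcal E^2. \tag{B.3}
$$
Jensen's and Hölder's inequalities with (B.1) and (B.2) give
$$
\Big\|\frac{\bar r^2}{1+\bar r}\Big\|_2\le\Big\|\frac{r^2}{1+r}\Big\|_2\lesssim_*\rho\,\mathcal E,\qquad \mathbb E|\bar r|^3\le\mathbb E|r|^3\lesssim_*\rho\,\mathcal E^2. \tag{B.4}
$$

Now $L=\mathbb E[\bar r-\log(1+\bar r)]$, and $\frac{x^2}2-\frac{|x|^3}3\le x-\log(1+x)\le\frac{x^2}{1+x}$. The lower bound in item 2 follows from (B.3) and (B.4). For the upper bound,
$$L\le\mathbb E\frac{r^2}{1+r}=\mathcal E^2-\mathbb E\frac{r^3}{1+r}\le(1+O_*(\rho))\,\mathcal E^2 .$$
Finally, since $\mathbb E\,\partial_vr=0$,
$$\partial_vL=-\mathbb E\frac{\partial_vr}{1+\bar r}=\mathbb E\Big[\partial_vr\Big(\bar r-\frac{\bar r^2}{1+\bar r}\Big)\Big].$$
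Item 3 follows from (B.3) and (B.4). ∎

## C Local convergence

Let $L_\star=\exp(-\rho^{-1/4})$. Then $L_\star\le e^{-\mathsf P}$ and $2L_\star^{1/(4n+4)}\le\rho^2$.

**Theorem C.1** (Local phase). *Let a finite or infinite sequence of parameters satisfy $\|\theta^0-\theta^\circ\|\le\rho^2$ and*
$$\|\theta^{l+1}-\mathsf{BW}(\theta^l)\|\le\rho\,\|\mathsf{BW}(\theta^l)-\theta^l\| .$$
*If $T<2n^2$, end it at the first iterate with $L\le L_\star$. Then $\sum_l\|\theta^{l+1}-\theta^l\|\le\rho/2$ and $L(\theta^l)\lesssim_*1/l$.*

We deduce the theorem from the following proposition, which is proved in Section C.1.

**Proposition C.2** (Descent directions). *There is a number $1\le\Omega\lesssim_*1$ such that the following holds for all $\theta\in\mathcal N$.*

1. *Let $\mathcal S(\dot A,\dot\mu)=\big((\bar\alpha_j\sum_{j'\in S_{c(j)}}\dot A_{ij'})_{ij},\ \Omega\dot\mu\big)$. The direction $v=\mathcal S(\theta-\theta^\circ)$ satisfies $\partial_vL\ge L/4$.*
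2. *If $T\ge2n^2$ and $L\le L_\star$, some direction $v$ satisfies $\partial_vL\ge L/4$ and $\|v\|\lesssim_*L^{1/(4n+4)}$.*

*Proof of Theorem C.1.* We use Łojasiewicz's finite-length argument (see Absil et al., 2005) with an additional potential. Write $L_l=L(\theta^l)$ and $\mathbf d_l=\theta^{l+1}-\theta^l$. We may assume $L_l>0$, since otherwise the sequence is constant from then on.

**Step 1: one iteration.** Let $\theta^l\in\mathcal N$. By Pinsker's inequality and Theorem B.1, the law $p_*(x)p_{\theta^l}(z\mid x)$ is within $O_*(\rho)$ of $p_{\theta^l}(x,z)$ in total variation. So each count $W_{ij}$ is within $O_*(\rho)$ of its value at $\theta^\circ$, which is $\gtrsim_*1$.

By Claim 1 and Pinsker's inequality,
$$\|\mathsf{BW}(\theta^l)-\theta^l\|^2\lesssim_*\mathcal D(\theta^l)\le L_l\lesssim_*\rho^2 .$$
Hence the entries of $A^{l+1}$ are $\gtrsim_*1$. Bounding KL by $\chi^2$ then gives $\mathcal D(\theta^{l+1})\lesssim_*\rho^2\mathcal D(\theta^l)$. Claim 1 now yields
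$$
\|\mathbf d_l\|^2\lesssim_*L_l-L_{l+1},\qquad \big|\langle\mathbf d_l,v\rangle_{\theta^\circ}+\partial_vL(\theta^l)\big|\lesssim_*\rho\|\mathbf d_l\|\|v\|. \tag{C.1}
$$
For either direction of Proposition C.2, it follows that
$$
L_l\lesssim_*\|\mathbf d_l\|\|v\|,\qquad\text{and therefore}\qquad\|\mathbf d_l\|\lesssim_*\|v\|\,\frac{L_l-L_{l+1}}{L_l}. \tag{C.2}
$$

**Step 2: the first direction stays short.** Assume inductively that $\sum_{l<k}\|\mathbf d_l\|\le\rho/2$, so that $\theta^0,\dots,\theta^k\in\mathcal N$. On transitions, $\mathcal S$ is an orthogonal projection for $\langle\cdot,\cdot\rangle_{\theta^\circ}$. Put $v_l=\mathcal S(\theta^l-\theta^\circ)$ and $\Phi_l=\langle\theta^l-\theta^\circ,v_l\rangle_{\theta^\circ}$, so that $\|v_l\|^2\lesssim_*\Phi_l$. By (C.1) and $\partial_{v_l}L\ge0$,
$$\Phi_{l+1}-\Phi_l=2\langle\mathbf d_l,v_l\rangle_{\theta^\circ}+\langle\mathbf d_l,\mathcal S\mathbf d_l\rangle_{\theta^\circ}\lesssim_*\rho^2\|\mathbf d_l\|+L_l-L_{l+1}.$$
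Since $\Phi_0+L_0\lesssim_*\rho^4$, summing gives $\|v_l\|\lesssim_*\rho^{3/2}$ for all $l\le k$.

**Step 3: finite length.** In (C.2), use $v_l$ while $L_l>L_\star$ and the second direction afterwards. Then
$$\sum_{l\le k}\|\mathbf d_l\|\lesssim_*\rho^{3/2}\Big(1+\log\frac1{L_\star}\Big)+\int_0^{L_\star}x^{\frac1{4n+4}-1}dx\lesssim_*\rho^{5/4}.$$
The sum is thus at most $\rho/2$, which closes the induction. Finally, (C.1) and (C.2) with $v_l$ give $L_l-L_{l+1}\gtrsim_*L_l^2$. Hence $L_l\lesssim_*1/l$. ∎

### C.1 Proof of Proposition C.2

Define the blocks $M_{ab}=(A_{ij}/A^*_{ab})_{i\in S_a,\,j\in S_b}$ and the vectors $\eta_{ab}=M_{ab}\mathbf 1-\mathbf 1$. They satisfy $\sum_bA^*_{ab}\eta_{ab}=0$. For any family indexed by pairs $(a,b)$, a subscript $t$ stands for $(Y_{t-1},Y_t)$. We extend the chain $Y$ beyond time $T$ when needed.

Put $f_t=M_1\cdots M_t$, with $f_0=1$, and $g_t=M_{t+1}\cdots M_T\mathbf 1$. Fix a coordinate of $\mathbb R^d$, and let $H_t$ be the diagonal matrix holding that coordinate of $h_j$ for $j\in S_{Y_t}$. Then
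$$\Gamma_0=f_T\mathbf 1-1=\sum_{t\le T}f_{t-1}\eta_t,$$
and the coordinates of $\Gamma_1$ are the numbers $f_tH_tg_t$.

Products of at most $2T+1$ consecutive $M_t$ have row sums $1+O_*(\rho)$. Also, $f_t\mathbf 1-1$ and $f_{t'}H_{t'}M_{t'+1}\cdots M_t\mathbf 1$ are martingales in $t$. By Theorem B.1,
$$\text{up to time }T,\text{ these martingales and their increments have }L^2\text{ norm at most }\mathcal E. \tag{C.3}$$

An *error vector at time $t$* is either $w=g_t-\mathbf 1$ or $w=M_{t+1}\cdots M_{t'}H_{t'}g_{t'}$, where $1\le t\le t'\le T$. It depends only on $Y_t,\dots,Y_T$, and $\|w\|\lesssim_*\rho$.

**Step 1: reduction to the transitions.** Suppose that a direction of size $O_*(1)$, acting only on $A$, satisfies
$$\|\partial\Gamma_0-\Gamma_0\|_2\lesssim_*\rho\,\mathcal E,\qquad\|\partial\Gamma_1\|_2\lesssim_*\mathcal E. \tag{C.4}$$
We claim that adding $\dot\mu=\Omega h$ gives $\partial_vL\ge L/4$.

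Let $\mathcal E_h=\|r-\Gamma_0\|_2$. Along the transition direction, $\|\partial r_2\|_2\lesssim_*\max_j\|h_j\|^2\lesssim_*\mathcal E$. So $\|\partial r\|_2\le\beta\mathcal E$ for a fixed $\beta\lesssim_*1$, and
$$\mathbb E[r\,\partial r]\ge\|\Gamma_0\|_2^2-O_*(\rho)\mathcal E^2-\beta\mathcal E\mathcal E_h .$$
Along $\dot\mu=h$, the Hermite component of $r$ of degree $q$ in $u$ is multiplied by $q$. This gives $\mathbb E[r\,\partial r]\ge\mathcal E_h^2$ and $\|\partial r\|_2\lesssim\|\Gamma_1\|_2+T\max_j\|h_j\|^2\lesssim_*\mathcal E$.

Take $\Omega=1+\beta^2$ and use $\beta\mathcal E\mathcal E_h\le\mathcal E^2/4+\beta^2\mathcal E_h^2$. Theorem B.1 then gives $\partial_vL\ge(\frac34-O_*(\rho))\mathcal E^2\ge L/4$.

**Step 2: a sufficient condition.** The perturbation $\dot M_{ab}=V_{ab}$ satisfies (C.4) if $V_{ab}\mathbf 1=\eta_{ab}$ and, for all error vectors $w$ at time $t$ and all $t'<t$,
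$$
\|f_{t-1}V_tw\|_2\lesssim_*\rho\,\mathcal E,\qquad\|f_{t'}H_{t'}M_{t'+1}\cdots M_{t-1}V_t(g_t-\mathbf 1)\|_2\lesssim_*\mathcal E. \tag{C.5}
$$
Indeed, $\partial\Gamma_0=\sum_tf_{t-1}V_tg_t=\Gamma_0+\sum_tf_{t-1}V_t(g_t-\mathbf 1)$. In $\partial(f_{t'}H_{t'}g_{t'})$, the terms with $t\le t'$ are covered by the first bound. For $t>t'$, write $V_tg_t=\eta_t+V_t(g_t-\mathbf 1)$, and use (C.3) and the second bound.

**Step 3: the first direction.** The transition part of $\mathcal S(\theta-\theta^\circ)$ is $V_{ab}=\eta_{ab}\bar\alpha_{S_b}$, where $\bar\alpha_{S_b}$ is a row vector. Then $V_tw=O_*(\rho)\,\eta_t$ with a scalar factor, so (C.5) follows from (C.3). This proves item 1.

**Step 4: separating the directions that the past can reach.** For item 2 we truncate a reachability Gramian, as in model reduction (Moore, 1981). For $w\in\mathbb R^{S_a}$, define
$$|w|_a^2=w^\top G_aw=\sum_{t=1}^{n^2}\mathbb E\big[(f_tw)^2\,\mathbb 1\{Y_t=a\}\big],\qquad |w|_0=|w| .$$
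The following lemma is proved in Section C.2.

**Lemma C.3.** *Let $T\ge2n^2$. For deterministic $w$ and $t\le2T$,*
$$\|f_tw\,\mathbb 1\{Y_t=a\}\|_2\lesssim_*|w|_a,\qquad|M_{ab}w|_a\lesssim_*|w|_b,\qquad|\eta_{ab}|_a\lesssim_*\mathcal E .$$
*Every error vector $w$ at time $t$ satisfies $\mathbb E|w|^2_{Y_t}\lesssim_*\mathcal E^2$.*

We may assume $\mathcal E>0$. Let $\gamma=\mathcal E^{1/(2n+2)}$, so that $\gamma\le2L^{1/(4n+4)}\le\rho$. The matrices $G_1,\dots,G_m$ have $n$ eigenvalues in total. Hence for some $\sigma\in\{1,\gamma^2,\dots,\gamma^{2n}\}$, none of them lies in $(\gamma^2\sigma,\sigma]$. Note that $\sigma\ge\mathcal E$.

Let $\Pi_a$ project onto the eigenvectors of $G_a$ with eigenvalue at most $\gamma^2\sigma$. Let $\nu_a=M_{0a}/(M_{0a}\mathbf 1)$, and put
$$\mathcal Q_a=\Pi_a(I-\mathbf 1\nu_a),\qquad\mathcal Q_0=0,\qquad\mathcal R_a=I-\mathcal Q_a .$$
Then $\mathcal Q_a\mathbf 1=0$. The term $t=1$ of $G_a$ gives $|\nu_aw|\lesssim_*|w|_a$, and $|\mathbf 1|_a\lesssim_*1$. Therefore
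$$
\|\mathcal R_aw\|\lesssim_*\sigma^{-1/2}|w|_a,\qquad|\mathcal Q_aw|_a\lesssim_*\gamma\sigma^{1/2}\|w\|,\qquad|\mathcal Q_aw|_a+|\mathcal R_aw|_a\lesssim_*|w|_a. \tag{C.6}
$$

**Step 5: the second direction.** Take
$$\dot M_{ab}=\mathcal R_a\eta_{ab}\bar\alpha_{S_b}+\mathcal R_aM_{ab}\mathcal Q_b .$$
It preserves row sums, since $\sum_bA^*_{ab}\dot M_{ab}\mathbf 1=0$. By (C.6) and Lemma C.3, its norm is $\lesssim_*\sigma^{-1/2}\mathcal E+\gamma\le2\gamma$. Also $\max_j\|h_j\|\lesssim_*\sqrt{\mathcal E}\le\gamma$. By Step 1, it remains to verify (C.4). Decompose
$$\dot M_{ab}=V_{ab}+(M_{ab}\mathcal Q_b-\mathcal Q_aM_{ab}),\qquad V_{ab}=\mathcal R_a\eta_{ab}\bar\alpha_{S_b}+\mathcal Q_aM_{ab}\mathcal R_b .$$

The first part satisfies $V_{ab}\mathbf 1=\mathcal R_a\eta_{ab}+\mathcal Q_a\eta_{ab}=\eta_{ab}$. By (C.6),
$$|V_{ab}w|_a\lesssim_*\mathcal E\|w\|+\gamma|w|_b,\qquad\|V_{ab}w\|\lesssim_*\sigma^{-1/2}\big(\mathcal E\|w\|+|w|_b\big).$$
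Given $Y_{t-1}$, the row $f_{t-1}$ is independent of $V_tw$. So the first estimate and Lemma C.3 give the first bound in (C.5). The second estimate gives $\|V_t(g_t-\mathbf 1)\|_2\lesssim_*\sqrt{\mathcal E}$. Since $\|H_{t'}\|\lesssim_*\sqrt{\mathcal E}$, the second bound in (C.5) follows.

The second part is an infinitesimal change of basis, and its effect telescopes to $\partial f_t=f_t\mathcal Q_{Y_t}$ and $\partial g_t=-\mathcal Q_{Y_t}g_t$. It leaves $\Gamma_0$ unchanged, and it changes $f_tH_tg_t$ by
$$f_t\mathcal Q_{Y_t}H_tg_t-f_tH_t(g_t-\mathbf 1)+f_tH_t\mathcal R_{Y_t}(g_t-\mathbf 1).$$
The first term is $O_*(\mathcal E)$ in $L^2$ by (C.6) and Lemma C.3, because $H_tg_t$ is an error vector. The second is $O(\mathcal E)$ by (C.3). The third is $O_*(\sqrt{\mathcal E}\cdot\sigma^{-1/2}\mathcal E)=O_*(\mathcal E)$. This proves (C.4) and item 2. ∎

### C.2 Proof of Lemma C.3

The lemma is a quantitative form of the fact that an HMM is determined by a marginal of bounded length (Blackwell and Koopmans, 1957).

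**Step 1: short products control long ones.** In this step the chain starts at $Y_0=a\in[m]$, and $\|\cdot\|_{2,a}$ is the corresponding $L^2$ norm. Let $x_t$ be either
$$\text{(i)}\ \ \max_a\|M_{0a}M_1\cdots M_tw_{Y_t}\|_{2,a}\qquad\text{or}\qquad\text{(ii)}\ \ \|vM_1\cdots M_t\mathbf 1\|_{2,a},$$
for fixed column vectors $(w_b)$ or a fixed row vector $v$. We claim that
$$x_t\lesssim_*\max_{l<n^2}x_l\qquad(t\le2T). \tag{C.7}$$

Put $F_{ab}=M_{ab}-\mathbf 1M_{0b}$, which has norm $O_*(\rho)$. Define $x_t'$ like $x_t$, with $F_1\cdots F_t$ in place of $M_1\cdots M_t$. Telescoping in two ways gives
$$
\begin{aligned}
M_1\cdots M_t-F_1\cdots F_t&=\sum_{l=1}^t(F_1\cdots F_{l-1}\mathbf 1)(M_{0Y_l}M_{l+1}\cdots M_t)\\
&=\sum_{l=1}^t(M_1\cdots M_{l-1}\mathbf 1)(M_{0Y_l}F_{l+1}\cdots F_t).
\end{aligned}
$$
Scalars of the form $M_{0b}M\cdots M\mathbf 1$ or $M_{0b}F\cdots F\mathbf 1$ are at most $2$ in absolute value. With the Markov property, this gives in both cases
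$$|x_t-x_t'|\le2\min\Big\{\sum_{l<t}x_l,\ \sum_{l<t}x_l'\Big\}.$$
So it suffices to show $x_t'\le\max_{l<n^2}x_l'$.

For each $a$, the squared norm defining $x_t'$ is a fixed linear functional of $\Psi^t$, where
$$(\Psi B)_a=\sum_bA^*_{ab}F_{ab}B_bF_{ab}^\top .$$
This operator acts on a space of dimension at most $n^2$, and its eigenvalues are $O_*(\rho)$. The absolute values of the non-leading coefficients of its characteristic polynomial thus sum to at most $(1+O_*(\rho))^{n^2}-1\le1$. The Cayley–Hamilton theorem and induction on $t$ prove the bound on $x'_t$, and hence (C.7).

**Step 2: consequences.** The first inequality of the lemma is case (i), because $A^*_{0b}\ge\kappa$. It implies the second, because
$$\kappa|M_{ab}w|_a^2\le\sum_{t\le n^2+1}\mathbb E\big[(f_tw)^2\,\mathbb 1\{Y_t=b\}\big].$$
The third follows from (C.3), since $n^2+1\le T$.

Now let $w$ be an error vector at time $t$. By time homogeneity, $\mathbb E[|w|_a^2\mid Y_t=a]$ is at most a sum of $n^2$ terms of the form
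$$\mathbb E(f_l\mathbf 1-f_{l'}\mathbf 1)^2\qquad\text{or}\qquad\mathbb E(f_{l'}H_{l'}M_{l'+1}\cdots M_l\mathbf 1)^2,\qquad1\le l'\le l\le2T .$$
In the first kind, $f_l\mathbf 1-f_{l'}\mathbf 1$ is a sum of increments $f_{q-1}\eta_q$. Each has $L^2$ norm $O_*(\mathcal E)$ by the first and third inequalities.

In the second kind, condition on $(Y_q)_{q\ge l'}$ and use the first inequality to reduce to $l'\le n^2$. Then condition on $(Y_q)_{q\le l'}$ and use case (ii) to reduce to $l-l'<n^2$. Now $l\le T$, and (C.3) applies. ∎

## D Global convergence

Given a split $\alpha$ and displacements $h$, define on each group, with $U\sim N(0,I_d)$,
$$
\psi_j(u)=\frac{\alpha_j\phi(u-h_j)}{\sum_{i\in S_{c(j)}}\alpha_i\phi(u-h_i)},\qquad\alpha_j^+=\mathbb E\psi_j(U),\qquad h_j^+=\frac{\mathbb E[\psi_j(U)U]}{\alpha_j^+}.
$$
This is mixture EM against a single Gaussian. Let $\alpha^0_j=1/|S_{c(j)}|$.

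**Lemma D.1** (Initialization). *With probability at least $1-\delta$, the map $c$ is onto, $\max_a|S_a|\lesssim s$, the displacements $h^0$ satisfy (A.1), and $\min_j(\alpha^0)^+_j\gtrsim_*1$.*

**Theorem D.2** (Global phase). *On this event, suppose $\|\theta^{k+1}-\mathsf{BW}(\theta^k)\|\le\tau$ for $k<k_1$. Then $A^k_{ij}\gtrsim_*1$ and $\|h_j^k\|\lesssim\sqrt\lambda$ for $1\le k\le k_1$. Moreover, $\|\theta^{k_1}-\theta^\circ\|\le\rho^2$ for some split with $\bar\alpha_j\gtrsim_*1$.*

The proof tracks the relative deviation $\xi$ of $A$ from a memoryless matrix. To describe its evolution, let
$$K_{ij}=\mathbb E[\psi_i(U)\psi_j(U)]/\alpha_i^+$$
for $i,j$ in the same group. Set $K_{ij}=0$ across groups and $K_{00}=1$. On each group, $K$ is a Markov kernel that is self-adjoint on $L^2(\alpha^+)$, with spectrum in $[0,1]$.

Let $\varpi_a=\sum_{t<T}\Pr(Y_{t-1}=a)\big/\sum_{t\le T}\Pr(Y_{t-1}=a)\in[0,1]$. Define a linear map $J$ by
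$$
e=\xi-K\xi K^\top,\qquad \bar e_i=\sum_jA[\alpha^+]_{ij}e_{ij},\qquad(J\xi)_{ij}=e_{ij}-\bar e_i+\varpi_{c(i)}\bar e_j .
$$

**Lemma D.3** (One step). *Let $A_{ij}=B_{c(i)c(j)}\alpha_j(1+\xi_{ij})\gtrsim_*1$ for some matrix $B$, with $\|\xi\|_\infty\le\sqrt\tau$. Suppose (A.1) holds and $\alpha_j^+\gtrsim_*1$. Then the counts $W_{ij}$ are $\gtrsim_*1$, and $\theta'=\mathsf{BW}(\theta)$ satisfies*
$$\|h_j'-h_j^+\|\lesssim_*\sqrt\tau,\qquad A'_{ij}=A[\alpha^+]_{ij}\big(1+(J\xi)_{ij}+O_*(\tau)\big).$$

**Lemma D.4** (Trajectories). *On the event of Lemma D.1, let $\bar k\le k_1$. Suppose $\alpha^{k+1}=(\alpha^k)^+$ and $\|h_j^{k+1}-(h^k)^+_j\|\le\tau^{1/3}$ for $k<\bar k$. Let $J_k$ be the map associated with $(\alpha^k,h^k)$.*

1. *For $1\le k\le\bar k$, we have $\alpha_j^k\gtrsim_*1$, $(\alpha^k)_j^+\gtrsim_*1$, $\|h_j^k\|\lesssim\sqrt\lambda$ and $\|h_j^k\|^2\lesssim_*1/k$.*
2. *For $1\le l\le k<\bar k$, we have $\|J_k\cdots J_l\xi\|_\infty\le k_1e^{C\Lambda}\|\xi\|_\infty$.*

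*Proof of Theorem D.2.* Let $h^k$ be the displacements of $\theta^k$, and define $\alpha^{k+1}=(\alpha^k)^+$. Put $\xi^0=0$, and define $\xi^k$ for $k\ge1$ by $A^k_{ij}=A[\alpha^k]_{ij}(1+\xi^k_{ij})$. We show by induction on $k<k_1$ that
$$\|h_j^{k+1}-(h^k)_j^+\|\le\tau^{1/3},\qquad\|\xi^{k+1}-J_k\xi^k\|_\infty\lesssim_*\tau,\qquad\|\xi^{k+1}\|_\infty\le\sqrt\tau .$$
The first two bounds come from Lemma D.3. For $k=0$, its hypotheses hold by Lemma D.1, with $B_{ab}=|S_b|/n$. For $k\ge1$, they hold by the induction hypothesis and Lemma D.4, with $B=A^*$ and with constants independent of $k$.

Unrolling the second bound and using Lemma D.4 gives $\|\xi^{k+1}\|_\infty\le k_1^2e^{C\Lambda}\tau\le\sqrt\tau$, which closes the induction. With $\bar\alpha=\alpha^{k_1}$, we get $\|\theta^{k_1}-\theta^\circ\|\lesssim_*k_1^{-1/2}+\sqrt\tau$. The choice of $C_2$ and $C_3$ makes this distance at most $\rho^2$. ∎

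### D.1 EM against a single Gaussian

Fix one group $S$. Let $q=\sum_{j\in S}\alpha_j\phi(\cdot-h_j)$, and put
$$\ell=\mathrm{KL}(\phi\|q),\qquad\mathcal V=\sum_j\alpha_j\|h_j\|^2,\qquad D=\mathrm{KL}(\alpha^+\|\alpha)+\frac12\sum_j\alpha_j^+\|h_j^+-h_j\|^2 .$$
Write $\ell^+$ and $\mathcal V^+$ for the values at $(\alpha^+,h^+)$. The EM ascent inequality gives $\ell^+\le\ell-D$, and convexity of KL gives $\ell\le\mathcal V/2$.

**Lemma D.5.**

1. *$\sum_j\alpha_j^+h_j^+=0$ and $\|h_j^+\|^2\le2\log(1/\alpha_j^+)$. Hence $\mathcal V^+\le2\log|S|$.*
2. *$\|h_i^+-h_j^+\|\le\|h_i-h_j\|$ and $\alpha_i^+e^{-\|h_i^+\|^2/2}\ge\alpha_ie^{-\|h_i\|^2/2}$.*
3. *$\log(\alpha_i^+/\alpha_i)\le D+\sqrt{2D}\,\max_j\|h_i-h_j\|$.*
4. *$\ell\le D+\sqrt{D\mathcal V^+/2}$.*
5. *$\mathcal V\lesssim(\sqrt{|S|}+\max_j\|h_j\|^2)\sqrt\ell$.*

*Proof.* Let $\phi_j=\psi_j\phi/\alpha_j^+$. This is a density with mean $h_j^+$.

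*Item 1.* We have $\sum_j\alpha_j^+\phi_j=\phi$ and $\frac12\|h_j^+\|^2\le\mathrm{KL}(\phi_j\|\phi)\le\log(1/\alpha_j^+)$.

*Item 2.* Let
$$\mathcal F(x)=\log\int\phi(u-x)\,\frac{\phi(u)}{q(u)}\,du,\qquad b_j=\nabla\mathcal F(h_j).$$
Then $\alpha_j^+=\alpha_je^{\mathcal F(h_j)}$ and $h_j^+=h_j+b_j$. The ratio $q/\phi$ is a positive sum of exponentials of linear functions, so $\phi/q$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\mathcal F$ is concave. Also, $\mathcal F(x)+\|x\|^2/2$ is a log-Laplace transform and hence convex. Thus $0\preceq I+\nabla^2\mathcal F\preceq I$, which proves the first claim.

Since $-\mathcal F$ is convex and $1$-smooth, Theorem 2.1.5 of Nesterov (2004) gives
$$
\begin{aligned}
\mathcal F(h_i)&\ge\mathcal F(h_j)+\langle b_i,h_i-h_j\rangle+\tfrac12\|b_i-b_j\|^2\\
&=\mathcal F(h_j)+\tfrac12\|b_j\|^2+\tfrac12\big(\|h_i^+\|^2-\|h_i\|^2\big)-\langle b_i,h_j^+\rangle .
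\end{aligned}
$$
Average over $j$ with weights $\alpha_j^+$ and use item 1. This gives $\mathcal F(h_i)\ge D+\frac12(\|h_i^+\|^2-\|h_i\|^2)$, which proves the second claim.

*Item 3.* Average $\mathcal F(h_i)\le\mathcal F(h_j)+\langle b_j,h_i-h_j\rangle$ in the same way, and apply Cauchy–Schwarz.

*Item 4.* Let $\bar h(u)=\sum_j\psi_j(u)h_j$. The logarithmic gradient of $\phi_j/\phi(\cdot-h_j)$ is $-\bar h$. The chain rule and the Gaussian log-Sobolev inequality (Gross, 1975) give the entropy-production inequality of Zhou et al. (2025):
$$\ell=\mathrm{KL}(\alpha^+\|\alpha)+\sum_j\alpha_j^+\mathrm{KL}\big(\phi_j\|\phi(\cdot-h_j)\big)\le\mathrm{KL}(\alpha^+\|\alpha)+\tfrac12\mathbb E\|\bar h(U)\|^2 .$$
By Stein's identity,
$$\nabla_{h_j}\ell=-\alpha_j^+b_j=\mathbb E[\psi_j(U)\bar h(U)]. \tag{D.1}$$
Hence $\mathbb E\|\bar h\|^2=\sum_j\alpha_j^+\|b_j\|^2-\sum_j\alpha_j^+\langle b_j,h_j^+\rangle$. The last sum is at most $\sqrt{2D\mathcal V^+}$ in absolute value.

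*Item 5.* Let $\Pi$ project onto the span of the $h_j$, and use the test function $f(u)=\|\Pi u\|^2-\operatorname{tr}\Pi$. Then
$$\mathcal V=\int f\,(q-\phi)\le\|\sqrt q-\sqrt\phi\|_{L^2}\Big(2\int f^2(q+\phi)\Big)^{1/2}.$$
The first factor is at most $\sqrt\ell$. Under $N(h_j,I)$, the function $f$ has mean $\|h_j\|^2$ and variance at most $2|S|+4\|h_j\|^2$. ∎

### D.2 Omitted proofs

*Proof of Lemma D.1.* Some group is empty with probability at most $me^{-n\pi_{\min}}\le\delta/2$. The $h_j=h_j^0$ are independent standard Gaussians. By Bernstein's inequality and a union bound, with probability $1-\delta/2$ we have $|S_a|\lesssim s$, the last condition of (A.1), and
$$\big|\langle h_i,h_j\rangle-d\,\mathbb 1\{i=j\}\big|\lesssim\sqrt{d\lambda}+\lambda\qquad\text{for all }i,j.$$
This gives the rest of (A.1).

If $d\le C\lambda$, item 2 of Lemma D.5 gives $(\alpha^0)_j^+\ge n^{-1}e^{-\|h_j\|^2/2}\gtrsim_*1$.

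Otherwise $\|h_j\|^2\in[d/2,2d]$ and $\langle h_i,h_j\rangle\le d/4$ for $i\ne j$. Write $U=xh_j/\|h_j\|+U^\perp$. With probability at least $1/2$, we have $\langle U^\perp,h_i\rangle\le C\sqrt{d\lambda}$ for all $i$. Independently, $x\ge C'\sqrt\lambda$ with probability $\gtrsim_*1$. For a large universal $C'$, these two events imply that for all $i\ne j$,
$$\langle U,h_j-h_i\rangle\ge x\sqrt d/6-C\sqrt{d\lambda}\ge\tfrac12\big(\|h_j\|^2-\|h_i\|^2\big).$$
Then $\psi_j(U)\ge1/n$, and so $(\alpha^0)_j^+\gtrsim_*1$. ∎

*Proof of Lemma D.3.* Given $(X,Y)$, let $\tilde Z$ have the law of $Z$ conditioned on $c(Z)=Y$. Couple them so that $\tilde Z=Z$ on that event. By Lemma A.1 and Cauchy–Schwarz, replacing $Z$ by $\tilde Z$ changes $W_{ij}$ and $\mathbb E\sum_t\mathbb 1\{Z_t=j\}(X_t-\mu^*_{c(j)})$ by $O_*(\tau)$. So it suffices to analyze $\tilde Z$.

The matrix $B$ cancels from the conditional law of $\tilde Z$, which is proportional to $\prod_t\psi_{z_t}(U_t)(1+\xi_{z_{t-1}z_t})$. Let $\mathbb P_0$ be the joint law of $(Y,U,\tilde Z)$ when $\xi=0$. Under $\mathbb P_0$, the pairs $(\tilde Z_t,U_t)$ are independent given $Y$, and $\tilde Z$ is a Markov chain with matrix $A[\alpha^+]$. The resulting counts are $\gtrsim_*1$, and the resulting displacements are $h^+$.

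Put $\Xi=\sum_t\xi_{\tilde Z_{t-1}\tilde Z_t}$. The actual joint law has density $1+\Xi-\mathbb E_0[\Xi\mid Y,U]+O_*(\tau)$ with respect to $\mathbb P_0$. This is $1+O_*(\sqrt\tau)$, which proves the claims on the counts and on $h'$.

Taking the $\mathbb P_0$-expectation given $\tilde Z$, the density of the law of $\tilde Z$ is
$$1+\sum_{t'}e_{\tilde Z_{t'-1}\tilde Z_{t'}}+O_*(\tau).$$
Every block of $e$ has mean zero under $\alpha^+\otimes\alpha^+$. Condition on $(\tilde Z_{t-1},\tilde Z_t)=(i,j)$. The terms with $|t'-t|\ge2$ then have mean zero. The term $t'=t-1$ has a mean that does not depend on $j$. The term $t'=t+1$, present when $t<T$, has mean $\bar e_j$.

Summing over $t$, row $i$ of the counts is proportional to
$$A[\alpha^+]_{ij}\big(1+x_i+e_{ij}+\varpi_{c(i)}\bar e_j+O_*(\tau)\big),\qquad x_i=O_*(\sqrt\tau).$$
The vector $\bar e$ has $\alpha^+$-mean zero on every group. So this row sums to $1+x_i+\bar e_i+O_*(\tau)$, and dividing proves the lemma. ∎

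*Proof of Lemma D.4.* Let $\zeta=\tau^{1/3}$. In Steps 1–3 we fix one group $S$.

**Step 1: bounded means and weights.** Lemma D.1 and item 1 of Lemma D.5 give $\alpha_j^1\gtrsim_*1$ and $\|h_j^1\|\lesssim\sqrt\lambda$. By items 1 and 2, the diameter of the group grows by at most $2\zeta$ per step, and its weighted mean has norm at most $\zeta$. So $h_j^k$ and $(h^k)_j^+$ have norm $\lesssim\sqrt\lambda$ for all $k\ge1$.

By item 2, $\log\alpha_j^k-\frac12\|h_j^k\|^2$ falls by at most $O_*(\zeta)$ per step. Hence $\alpha_j^k$ and $(\alpha^k)_j^+$ are $\gtrsim_*1$.

**Step 2: decay.** Items 1 and 5 give $\ell_k\lesssim\log s$ and $\mathcal V_k^+\lesssim\min\{\log s,\ s\sqrt{\ell_k}\}$. By item 4,
$$D_k\ge\min\Big\{\frac{\ell_k}2,\ \frac{\ell_k^2}{2\mathcal V_k^+}\Big\}\gtrsim\max\Big\{\frac{\ell_k^2}{\log s},\ \frac{\ell_k^{3/2}}s\Big\}.$$
By (D.1), we also have $\ell_{k+1}\le\ell_k-D_k+O_*(\zeta)$.

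While $\ell_k\ge k_1^{-2}$, the error term is at most $D_k/2$. Each such step increases $1/\ell_k$ by at least $c_0/\log s$, and $1/\sqrt{\ell_k}$ by at least $c_0/s$. Once $\ell_k<k_1^{-2}$, it stays below $2k_1^{-2}$. Therefore
$$\ell_k\lesssim\min\{k^{-1}\log s,\ k^{-2}s^2\}.$$
Item 5 and Step 1 now give $\|h_j^k\|^2\lesssim_*1/k$, which completes the first claim.

**Step 3: total growth of the weights.** By Cauchy–Schwarz and telescoping,
$$\sum_{2^p\le k<\min(2^{p+1},\bar k)}\sqrt{D_k}\le\sqrt{2^p\big(\ell_{2^p}+O_*(k_1\zeta)\big)}\lesssim\min\{\sqrt{\log s},\ s2^{-p/2}\}.$$
So $\sum_k\sqrt{D_k}\lesssim\log^{3/2}s$. Also $\sum_kD_k\lesssim\log s$. Item 3 gives
$$\prod_{1\le k<\bar k}\ \max_{j\in S}\frac{\alpha_j^{k+1}}{\alpha_j^k}\le e^{C\Lambda}. \tag{D.2}$$

**Step 4: stability.** On each group, $I-K_k$ is a contraction of $L^2(\alpha^{k+1})$. On each block, $\xi\mapsto\xi-K_k\xi K_k^\top$ is a contraction of $L^2(\alpha^{k+1}\otimes\alpha^{k+1})$. The cost of changing these norms between steps is controlled by (D.2), whose factors are all at least one. Since $\alpha^k_j\gtrsim_*1$, every consecutive product of maps of either one kind has sup-norm at most $\chi:=e^{C\Lambda}$.

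Starting at time $l$ from $p^l=\xi$ and $u^l=v^l=0$, write the successive images of $\xi$ as
$$p^k_{ij}+u^k_{c(j)}(i)+v^k_{c(i)}(j).$$
By the definition of $J_k$, this form is preserved by the updates
$$p^{k+1}=p^k-K_kp^kK_k^\top,\qquad u_b^{k+1}=(I-K_k)u_b^k-\bar e^k,\qquad v_a^{k+1}=(I-K_k)v_a^k+\varpi_a\bar e^k .$$
Let $\bar p^k_i=\sum_jA[\alpha^k]_{ij}p^k_{ij}$ and $\bar u^k(i)=\sum_bA^*_{c(i)b}u_b^k(i)$. Since $(I-K_k)v_a^k$ has $\alpha^{k+1}$-mean zero on every group,
$$\bar e^k=\bar p^{k+1}+(I-K_k)\bar u^k,\qquad\text{and consequently}\qquad\bar u^{k+1}=-\bar p^{k+1}.$$
Thus $\|p^k\|_\infty\le\chi\|\xi\|_\infty$ and $\|\bar e^k\|_\infty\le3\chi\|\xi\|_\infty$. Unrolling the updates bounds $u^k$ and $v^k$ by $3k_1\chi^2\|\xi\|_\infty$, which proves the second claim. ∎

## E Proof of main result Theorem 2

Work on the event of Lemma D.1. By Theorem D.2, Theorem C.1 applies to the iterates from time $k_1$ on.

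If $T\ge2n^2$, these iterates stay in $\mathcal N$ and have finite length, so they converge. They satisfy $L(\theta^k)\lesssim_*1/(k-k_1)$, so the limit has zero loss. Theorem B.1 gives $\max_j\|h_j^k\|^2\lesssim_*\sqrt{L(\theta^k)}$. It also bounds the total variation distance in Theorem 2, which equals $\frac12\mathbb E|\Gamma_0|$, by $\sqrt{L(\theta^k)}$. This proves the three bounds for $k\ge2k_1$.

For $k<2k_1$, we have $\|h_j^k\|\lesssim\sqrt\lambda$. Keeping a single path $z$ with $c(z)=Y$ in $p_{\theta^0}$, and using $p_*\le(2\pi)^{-dT/2}$, gives
$$L(\theta^k)\le L(\theta^0)\le T\big(\log n+\tfrac d2+\tfrac12\max_j\|h_j^0\|^2\big)\lesssim_*1 .$$
So the bounds hold for these $k$ as well, once $C_4$ is large.

If $T<2n^2$, the bound on $L$ holds until $L\le L_\star\le e^{-\mathsf P}$. After that, $L$ does not increase, by Claim 1. ∎

## F Sample complexity

*Proof of Theorem 3.* Condition on the initialization, on the event of Lemma D.1. Let $\Theta$ be the convex set of parameters with $A_{ij}\ge\mathsf P^{-C}$ and $\|h_j\|\le C\sqrt\lambda$. Choose $C$ so that $\Theta$ contains $\mathcal N$ and all parameters obeying the bounds of Theorem D.2.

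**Uniform concentration.** For one sequence, the E-step statistics are the posterior expectations of
$$\sum_t\mathbb 1\{Z_{t-1}=i,Z_t=j\}\qquad\text{and}\qquad\sum_t\mathbb 1\{Z_t=j\}(X_t-\mu^*_{c(j)}).$$
They are bounded by $TG$, where $G=\Delta_{\max}+\max_t\|U_t\|$ has sub-Gaussian norm $O_*(\Delta_{\max})$. Their derivatives in $\theta$ are posterior covariances with the complete-data score, so they are $O_*(G^2)$-Lipschitz on $\Theta$. By Markov's inequality, the sample mean of $G^2$ is $O_*(\Delta_{\max}^2)$ with probability $1-\delta/2$.

Let $\zeta=\tau^2\varepsilon$. A net of $\Theta$ of radius $\zeta\mathsf P^{-C}\Delta_{\max}^{-2}$ has log-cardinality $O_*(\log(\Delta_{\max}/\zeta))$. Apply Hoeffding's inequality for sub-Gaussian variables on the net and at $\theta^0$. With probability $1-\delta$, all empirical statistics are then within $\zeta$ of their means on $\Theta\cup\{\theta^0\}$, provided that
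$$N\ge\mathsf P^C\Delta_{\max}^2\zeta^{-2}\log(\Delta_{\max}/\zeta).$$
This holds when $C_5$ is large.

**The two phases.** At each point reached in the inductions of Theorems D.2 and C.1, the population counts are $\gtrsim_*1$ and the updated displacements are $O_*(1)$. So at that point the empirical update is within $\tau\varepsilon$ of $\mathsf{BW}(\theta)$, and the induction can continue. Theorem D.2 therefore applies.

For $\theta\in\mathcal N$ with $L(\theta)>\varepsilon$, Claim 1 and item 1 of Proposition C.2 give $\|\mathsf{BW}(\theta)-\theta\|\gtrsim_*\varepsilon$. The relative error of the empirical update is thus $O_*(\tau)$, which is at most $\rho$. Theorem C.1 applies until $L\le\varepsilon$, and this happens within $k_1+O_*(1/\varepsilon)$ iterations. ∎
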